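# Keeping Up with the Best Workstation: How to Choose the Lengths of Your Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A user has divisible work to run on $n$ workstations whose availability is fixed in advance by an adversary. He runs one job at a time, and he may kill a job whenever he likes, at the price of losing its progress. Awerbuch, Azar, Fiat and Leighton, who studied this setting, cut the work into jobs of equal length. We ask whether the way the work is cut matters, and we find that it changes the rate at which the user falls behind the best workstation.

Suppose that job lengths come from a fixed menu of integers in $[d,2d]$, that the user sees only the past, and that no workstation is available for more than $D\ge d\log n$ steps. With one length, the optimal expected loss is $\Theta(\sqrt{dD\log n})$. With all lengths, it is $\Theta(d\log n+\sqrt{D\log n})$. With the best menu of $r$ lengths, for fixed $r$, it is
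$$\Theta\big((d\log n)^{r/(r+1)}D^{1/(r+1)}+\sqrt{D\log n}\big).$$
We determine the loss of every menu, up to a factor depending only on its size, in terms of the gaps between the sums of its lengths. If the user has all lengths and also sees which workstations are available in the current step, then he loses only $O(d\log(n/\delta))$ steps with probability $1-\delta$, however large $D$ is.

## 1 Introduction

Awerbuch, Azar, Fiat and Leighton [AAFL96] showed how to place background jobs on workstations whose future availability is unknown. If some workstation will be available for $D$ steps, they recommend cutting the work into equal jobs of length $\Theta(D/\log n)$. Running one job at a time, they complete a constant fraction of $D$. To get close to $D$, they run many jobs at once.

In this paper, we keep to one job at a time and ask whether the jobs should be equal. One might expect that varying the lengths within a factor of two could affect only constants. In fact, it affects the exponent of the loss, which turns out to depend on the arithmetic of the lengths.

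### 1.1 Cutting Work into Jobs

There are $n\ge2$ workstations. An adversary fixes a finite *pattern* $z_i(t)\in\{0,1\}$, $1\le t\le T$, where $z_i(t)=1$ means that workstation $i$ is available in step $t$. We write
$$x_i(t)=\sum_{s\le t}z_i(s),\qquad X=\max_i x_i(T),\qquad \Lambda=\lfloor\log_2 n\rfloor .$$

The user, Bob, has an unlimited supply of work and a *menu* $\mathcal L$ of permitted job lengths. Unless we say otherwise, $\mathcal L$ is a nonempty set of integers in $[d,2d]$, where $d$ is a positive integer.

At the start of a step, Bob may kill his current job. If he then has no job, he may dispatch one, of any length in $\mathcal L$, to any workstation. A job receives one step of *service* whenever its workstation is available. Its *age* is the service received so far, and it finishes when its age reaches its length. Kills are unlimited and cost only the service that they waste.

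Bob knows the pattern up to the previous step, and he is not told $T$. The adversary knows the menu and Bob's strategy, but not his coin tosses. Let $W$ be the total length of the jobs that finish. We define
$$\mathrm{Loss}(\mathcal L,D)=\inf_{\text{strategies}}\ \sup_{\text{patterns with }X\le D}\ \big(X-\mathbb E[W]\big),$$
and we assume that $D\ge d\Lambda$.

We show that every menu with one length has loss $\Theta(\sqrt{dD\log n})$, while the full menu $\{d,\dots,2d\}$ has loss
$$\Theta\big(d\log n+\sqrt{D\log n}\big).$$
The second term is the cost of seeing the network one step late. We say that Bob has a *current view* if he sees $z_1(t),\dots,z_n(t)$ before acting in step $t$. With a current view and the full menu, he achieves
$$W\ge X-O\big(d\log(n/\delta)\big)$$
with probability $1-\delta$, without knowing $D$. Thus he falls only $O(\log n)$ jobs behind the best workstation, however long the pattern is. This is optimal once $d$ exceeds an absolute constant.

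To see the difficulty with equal jobs, suppose that each workstation stalls for a memoryless random time after every $d$ available steps. Every job of length $d$ then meets a stall, wherever it is placed. Bob advances at the average speed, while the luckiest workstation pulls ahead. When the lengths vary, no such spacing of the stalls fits all of them.

### 1.2 General Menus and the Coin Problem

Let $S$ be the set of sums of lengths from $\mathcal L$, with repetitions allowed and with $0$ included. This is the set studied in the Frobenius coin problem. For an integer $H\ge d$, let $\Delta(H)$ be the least integer $\Delta$ such that
$$S\cap[L-\Delta,\,L-1]\ne\emptyset\qquad\text{for every integer }L\ge H .$$
Thus $\Delta(H)$ measures the gaps of $S$ beyond $H$. It is nonincreasing and lies between $1$ and $2d$. Put
$$B(\mathcal L,D)=\min_{H\ge d}\Big(H\Lambda+\frac{\Delta(H)\,D}{H}\Big).$$

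Our main result is that $\mathrm{Loss}(\mathcal L,D)=\Theta(B(\mathcal L,D))$ for every menu. The constant in the upper bound is absolute, and the constant in the lower bound depends only on the number of lengths. The table lists the principal cases.

| Menu | Order of the optimal loss |
|---|---|
| any one length | $\sqrt{dD\log n}$ |
| best two lengths | $(d\log n)^{2/3}D^{1/3}+\sqrt{D\log n}$ |
| best $r$ lengths, $r$ fixed | $(d\log n)^{r/(r+1)}D^{1/(r+1)}+\sqrt{D\log n}$ |
| all lengths in $[d,2d]$ | $d\log n+\sqrt{D\log n}$ |

Our menu of $r$ lengths is chosen using $D$ and $n$. When $d$ is a Fibonacci number, the pair consisting of $d$ and the next Fibonacci number attains the second row for all $D$ and $n$ at once.

### 1.3 Setup Times and Checkpoints

A common reason to avoid short jobs is that each job has a fixed overhead, such as loading data or writing a checkpoint. Suppose that $c\ge1$ steps of every job are overhead, that any length above $c$ is permitted, and that $D\ge c\Lambda$. We show that the best fixed length loses $\Theta((cD^2\log n)^{1/3})$ steps of useful work. Random lengths lose $O(\sqrt{cD\log n})$, and no strategy does better. In this model, therefore, checkpointing with a known period is polynomially worse than checkpointing at random.

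### 1.4 Additional Previous Work

After [AAFL96], the closest work concerns prediction with expert advice under switching costs. A kill wastes at most $2d$ steps, so the algorithms of Kalai and Vempala [KV05] and of Geulen, Vöcking and Winkler [GVW10] give expected loss $O(\sqrt{dT\log n})$. Altschuler and Talwar [AT18] obtain this rate with high probability. The rate is optimal when every switch is charged its worst-case cost, and our upper bound for one length is of the same kind. Our other bounds beat it because we arrange for the killed jobs to be young. The lower bound $\Omega(\sqrt{D\log n})$ is the classical one for experts [CFH+97].

Bhatt, Chung, Leighton and Rosenberg [BCLR97] choose job lengths for a single borrowed workstation whose owner's return destroys the current job. Young [You74] and Daly [Dal06] optimize the checkpoint period under random failures. In those problems there is no choice among workstations.

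Several of our tools are borrowed:

- Exponential weights appear in [LW94] and [AAFL96], and raising a price until a constraint is met is standard in online primal-dual algorithms [BN09].
- Our backlog variable follows Lindley's recursion [Lin52].
- Weighting outcomes exponentially by their payoff comes from risk-sensitive control [HM72].
- It is well known that memoryless timing avoids locking onto a periodic process (see [Wol82]).
- Our adversary is a relative of the memoryless one in Remark 2.5 of [AAFL96].
- The connection between the coin problem and lattice-point-free convex bodies was used by Kannan [Kan92].

To our knowledge, the dependence of the loss on the menu has not been considered before.

### 1.5 Outline of the Paper

Section 2 gives an algorithm for jobs of random length and adapts it to an arbitrary menu. Section 3 proves the matching lower bound and finds the best menus. Section 4 treats setup times and gives lower bounds for a user with a current view.

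## 2 Keeping Up by Using Random Lengths

We first suppose that Bob has a current view and may use any length that is at least a given integer $H\ge1$. His initial job alone may be shorter. Put
$$\eta=\frac1{256H},\qquad p=64\eta=\frac1{4H}.$$

Bob dispatches the initial job at time $0$ to a uniformly random workstation. Its length is geometric on $\{1,2,\dots\}$ with parameter $p$. Every later job has length $H-1$ plus an independent variable of the same kind.

A job that is receiving service is *ripe* if it is the initial job or if this is at least its $H$th step of service. The algorithm never looks at the length of an unfinished job. We may therefore regard a ripe job as finishing with probability $p$, independently of the past.

The algorithm maintains a *pace* $A$ and a *backlog* $q_i$ for each workstation, all initially $0$. In each step it chooses a number $\alpha\in[0,4/3]$ and sets
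$$A'=A+\alpha,\qquad q_i'=\max\{0,\ q_i+\alpha-2z_i\}.$$
Here primes denote values at the end of the step, and $z_i$ is the availability during the step. We also define
$$m_i=\frac1n\,e^{\eta(x_i-A-q_i)},\qquad R_i=\frac1n\,e^{\eta(x_i-A+q_i/2)} .$$
All of these numbers will depend on the pattern only.

Let $P$ be Bob's *progress*, which is the length of his finished jobs plus the age of his unfinished job. The *weight* of an event $\mathcal E$ is
$$\mathbb E\big[e^{\eta(A-P)}\,\mathbf 1_{\mathcal E}\big].$$
We maintain the following invariant, which holds at time $0$.

> At the end of each step, the event that Bob's job was on workstation $i$ during that step has weight $m_i$.

For each workstation and each earlier step, the algorithm records the weight of the event that Bob's current job was dispatched there and then. Every decision uses a fresh coin whose bias depends on Bob's history only through this pair, or through his having no job. A decision therefore splits weight in the same proportions as probability, and the records can be updated from the pattern alone.

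We now describe a step. Let $u_i\le m_i$ be the weight of the event that Bob has an unfinished job on workstation $i$. For a trial value of $\alpha$, define the *quota*
$$\hat m_i=m_i'\,e^{\eta(z_i-\alpha)} .$$
Then $m_i/\hat m_i=e^{\eta(2\alpha-2z_i+q_i'-q_i)}$. Since $\alpha-2z_i\le q_i'-q_i\le\alpha$, we have
$$e^{\eta(3\alpha-4z_i)}\ \le\ \frac{m_i}{\hat m_i}\ \le\ \min\Big\{e^{3\eta\alpha},\ e^{\eta(3(q_i'-q_i)+2z_i)}\Big\}.\tag{1}$$

If $u_i>\hat m_i$, the algorithm kills jobs of total weight $u_i-\hat m_i$ on workstation $i$, *taking the most recently dispatched first*. That is, Bob kills his job if it was dispatched after a certain step, and kills it with the appropriate probability if it was dispatched in that step.

Killing a job of age $a$ lowers $P$ by $a$, and so multiplies its weight by $e^{\eta a}$. Let $K_i$ be the total increase in weight caused by the kills on workstation $i$. The algorithm uses the least $\alpha\ge0$ for which
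$$\sum_i\hat m_i=\sum_i m_i+\sum_iK_i .\tag{2}$$
Such a value exists in $[0,4/3]$, because both sides are continuous in $\alpha$. At $\alpha=0$, (1) gives $\hat m_i\ge m_i$, so there are no kills and the left side is at least the right. At $\alpha=4/3$, (1) gives $\hat m_i\le m_i$, so the left side is at most the right.

After the kills, the event that Bob has no job has weight
$$\sum_i\big(m_i+K_i-\min\{u_i,\hat m_i\}\big)=\sum_i\max\{0,\ \hat m_i-u_i\},$$
by (2). In this event, Bob dispatches a job to workstation $i$ with probability proportional to $\max\{0,\hat m_i-u_i\}$. Workstation $i$ now carries weight exactly $\hat m_i$. Running the step and advancing the pace multiplies this by $e^{\eta(\alpha-z_i)}$, which restores the invariant.

The analysis has two parts. We first show that random lengths spread out the ages, so that a small backlog leads only to kills of young jobs. We then show that leaving backlogged workstations gains enough to pay for those kills.

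Fix a workstation $i$. *Cohort $s$* consists of the jobs dispatched to it in step $s$ or earlier. For $t\ge s$, let $f(s,t)$ be the fraction of the weight $m_i(t)$ carried by cohort $s$. Let $\varphi(s,t)$ be the fraction of the cohort's weight that finishes in step $t$. Then $f(s,s)=1$ and $\varphi(s,t)\le p\,z_i(t)$, where $z_i(0)=0$. A cohort suffers kills only when all later jobs are killed, so
$$f(s,t)=\min\Big\{1,\ \big(1-\varphi(s,t-1)\big)\,f(s,t-1)\,\frac{m_i(t-1)}{\hat m_i(t)}\Big\}\qquad(t>s),\tag{3}$$
where $\hat m_i(t)$ is the quota in step $t$.

**Lemma 2.1** *If $z_i(t)=1$, then $\varphi(s,t)\ge p/2$ for every $s\le t$.*

**Proof:** If $x_i(t)\ge H$, let $s_0$ be the available step for which $[s_0,t]$ contains exactly $H$ available steps. Otherwise let $s_0=0$. The ripe jobs in step $t$ are exactly those of cohort $s_0$. By (3) and the left inequality of (1),
$$f(s_0,t)\ge(1-p)^He^{-4\eta H}\ge\tfrac34e^{-1/64}>\tfrac12 .$$
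Every cohort either contains cohort $s_0$ or is contained in it. In both cases, at least half of its weight is ripe. □

**Lemma 2.2** *Let $s\le t$ and $z_i(s)=1$, and let $a$ be the number of steps in $[s,t-1]$ in which workstation $i$ is available. Then*
$$f(s,t)\le e^{3\eta q_i(t)-30\eta a}.$$
*Consequently, every job killed on workstation $i$ in step $t$ has age at most $q_i(t)/10$.*

**Proof:** Since step $s$ is available, $[s+1,t]$ contains at most $a$ available steps. Iterate (3), using Lemma 2.1 and the last bound in (1). The backlog terms telescope, and we get
$$f(s,t)\le e^{-32\eta a}\,e^{3\eta(q_i(t)-q_i(s))+2\eta a}\le e^{3\eta q_i(t)-30\eta a}.$$

Now suppose that a job of age $a\ge1$ is killed in step $t$ with positive probability, and let $s$ be its first step of service. All jobs outside cohort $s$ are then killed, and none is dispatched to workstation $i$. Hence $f(s,t)=1$, which gives $a\le q_i(t)/10$. □

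**Lemma 2.3** *At all times, $\sum_i(2m_i+R_i)\le3$.*

**Proof:** The sum starts at $3$. We show that no step increases it.

We first bound $K_i$. By (1) and $\alpha\le4/3$, the weight killed on workstation $i$ is at most
$$\hat m_i(e^{3\eta\alpha}-1)\le m_i'e^{\eta}\cdot3\eta\alpha e^{4\eta}\le4\eta\alpha\,m_i' .$$
By Lemma 2.2 and the inequality $e^{15y}-1\ge15(e^y-1)$,
$$K_i\le4\eta\alpha\,m_i'\big(e^{\eta q_i'/10}-1\big)\le\tfrac4{15}\eta\alpha\,m_i'\big(e^{3\eta q_i'/2}-1\big)=\tfrac4{15}\eta\alpha\,(R_i'-m_i').\tag{4}$$

Next, write $y_i=z_i-\alpha$ and $w_i=q_i'-q_i$. By convexity of the exponential,
$$m_i'-m_i\le\eta m_i'(y_i-w_i),\qquad R_i'-R_i\le\eta R_i'(y_i+w_i/2).$$
Therefore
$$\tfrac12(m_i'-m_i)+(R_i'-R_i)\le\tfrac32\eta m_i'y_i+\eta(R_i'-m_i')(y_i+w_i/2).$$
If $q_i'>0$, then $y_i+w_i/2=-\alpha/2$. If $q_i'=0$, then $R_i'=m_i'$. In either case,
$$\tfrac12(m_i'-m_i)+(R_i'-R_i)\le\tfrac32\eta m_i'y_i-\tfrac12\eta\alpha(R_i'-m_i').\tag{5}$$

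Finally, $\hat m_i\ge m_i'(1+\eta y_i)$, so (2) gives
$$\sum_i(m_i'-m_i)\le\sum_iK_i-\eta\sum_im_i'y_i .\tag{6}$$
Sum (5) over $i$ and add $3/2$ times (6). The terms in $y_i$ cancel. Thus $\sum_i(2m_i+R_i)$ increases by at most
$$\sum_i\Big(\tfrac32K_i-\tfrac12\eta\alpha(R_i'-m_i')\Big),$$
which is nonpositive by (4). □

**Theorem 2.4** *On every pattern, the algorithm above, which uses a current view, satisfies $\mathbb E[e^{\eta(X-W)}]\le10n$. Hence $\mathbb E[W]\ge X-256H\ln(10n)$, and for every $\delta\in(0,1)$,*
$$\Pr\big[W\ge X-256H\ln(10n/\delta)\big]\ge1-\delta .$$

**Proof:** Take all quantities at the end of step $T$. Let $a$ be the age of the job that was present in that step, so that $W\ge P-a$.

Consider the weight on workstation $i$, normalized to be a probability distribution. For an integer $k\ge0$, the jobs with $a\ge k+1$, if any, form a cohort $s$ such that step $s$ is available and $[s,T-1]$ contains at least $k$ available steps. By Lemma 2.2, they carry a fraction at most $e^{-30\eta(k-q_i/10)}$.

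Under this distribution, $a-1$ is therefore stochastically dominated by $q_i/10$ plus an exponential variable of rate $30\eta$. Using Lemma 2.3,
$$\mathbb E\big[e^{\eta(A-W)}\big]\le\tfrac{30}{29}e^{\eta}\sum_im_ie^{\eta q_i/10}\le\tfrac{30}{29}e^\eta\sum_iR_i\le3.2 .$$
Lemma 2.3 also gives $e^{\eta(X-A)}\le n\max_iR_i\le3n$. Multiplying the two bounds proves the first claim. The others follow from Jensen's and Markov's inequalities. □

### 2.1 Application to Arbitrary Menus

To use a given menu, Bob simulates the preceding algorithm and replaces each simulated job by a sequence of real ones. He can do this because he draws the length of a simulated job when it is dispatched.

**Corollary 2.5** *Suppose that Bob has a current view and that $S$ contains every integer that is at least $H$. Then a single strategy achieves, on every pattern and for every $\delta\in(0,1)$,*
$$\Pr\big[W\ge X-256H\ln(10n/\delta)-H\big]\ge1-\delta.$$
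*For the full menu, we may take $H=d$.*

**Proof:** Bob replaces each simulated job of length $L\ge H$ by consecutive real jobs of total length $L$ on the same workstation. He ignores the initial job if it is shorter than $H$. Every integer that is at least $d$ is a sum of integers in $[d,2d]$. □

**Theorem 2.6** *For every menu and every integer $H\ge d$, there is a strategy that sees only the past and, on every pattern and for every $\delta\in(0,1)$, satisfies*
$$X-W\le256H\ln(10n/\delta)+H+\frac{\Delta(H)}HX$$
*with probability at least $1-\delta$. The same bound with $\delta=1$ holds in expectation. In particular, $\mathrm{Loss}(\mathcal L,D)=O(B(\mathcal L,D))$.*

**Proof:** Let $\Delta=\Delta(H)$. We may assume that $\Delta<H$, since otherwise the bound is trivial.

Bob runs the simulation one step behind. Suppose that it dispatches a job of length $L\ge H$ in step $s$. Bob picks $L'\in S\cap[L-\Delta,L-1]$. Starting in step $s+1$, he runs consecutive real jobs of total length $L'$ on the same workstation. If the simulated job is killed, he abandons this sequence one step later.

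If the simulated job finishes, it receives at least $L-1\ge L'$ steps of service after step $s$. The real jobs therefore finish no later than it does. Since $L'\ge(1-\Delta/H)L$, the simulated work $W^*$ satisfies
$$W\ge(1-\Delta/H)(W^*-H).$$
The result follows from Theorem 2.4. □

## 3 Tuning the Adversary to the Menu

We now show that Theorem 2.6 is tight. The adversary stalls each workstation at a frequency $\beta$, chosen so that a job of any permitted length $\ell$ meets nearly $\beta\ell$ stalls wherever it is placed. Throughout this section, Bob sees only the past.

**Lemma 3.1** *Let $0<\beta\le1$ and $\epsilon\ge0$ satisfy $\lfloor\beta\ell\rfloor\ge(\beta-\epsilon)\ell$ for every $\ell\in\mathcal L$. Let $b$ be a positive integer with $17\epsilon\sqrt b\le\beta$ and $\lceil b\Lambda/\beta\rceil\le D$. Then*
$$\mathrm{Loss}(\mathcal L,D)\ge\frac{\Lambda\sqrt b}{13\beta}.$$

**Proof:** Call a positive integer $x$ a *gate* if $\lfloor\beta x\rfloor>\lfloor\beta(x-1)\rfloor$. Any $\ell$ consecutive positive integers include at least $\lfloor\beta\ell\rfloor$ gates. Put
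$$\rho=\beta/2,\qquad\mu=1+\beta(1/\rho-1)=3-\beta,\qquad D_0=\lceil b\Lambda/\beta\rceil .$$
There are exactly $b\Lambda$ gates in $[1,D_0]$.

We draw a random pattern. If $x_i(t-1)+1$ is not a gate, workstation $i$ is available in step $t$. If it is a gate, the workstation is available with probability $\rho$, independently of everything else. The pattern ends at the first time $T$ when some count reaches $D_0$, so $X=D_0$.

*The best workstation is fast.* The time that a workstation needs to reach $D_0$ is $D_0-b\Lambda$ plus the sum of $b\Lambda$ independent geometric variables of mean $1/\rho$. Its expectation is at most $\mu D_0$. Divide these variables into $\Lambda$ blocks of size $b$.

Hold a knockout tournament among $2^\Lambda$ workstations, in which a match in round $j$ is won by the smaller sum over block $j$. Which match of round $j$ produces the champion is decided by later blocks, independently of the results in round $j$. The champion's sum over each block is thus distributed as the smaller of two independent block sums $Y,Y'$. Consequently,
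$$\mathbb E[T]\le\mu D_0-\tfrac12\Lambda\,\mathbb E|Y-Y'| .$$

For two of the geometric variables,
$$\mathbb E|\xi-\xi'|=\frac{2(1-\rho)}{\rho(2-\rho)}\ge\frac4{3\beta}.$$
Khinchin's inequality [Sza76] states that $\mathbb E|\sum_k\sigma_ka_k|\ge(\frac12\sum_ka_k^2)^{1/2}$ for independent uniform signs $\sigma_k$. By symmetry and Cauchy–Schwarz, it gives $\mathbb E|Y-Y'|\ge\sqrt{b/2}\;\mathbb E|\xi-\xi'|$. Hence
$$\mathbb E[T]\le\mu D_0-\frac{\sqrt2}3\cdot\frac{\Lambda\sqrt b}\beta .\tag{7}$$

*Bob is no faster than average, up to $\epsilon$.* Charge him $1/\rho$ for each step of service that passes a gate, and $1$ for every other step of service. He chooses his workstation before seeing the step, so his expected charge in any step, given the past, is at most $1$. The event $T\ge t$ is determined before step $t$. His expected total charge is therefore at most $\mathbb E[T]$.

A finished job of length $\ell$ is charged at least
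$$\ell+\lfloor\beta\ell\rfloor(1/\rho-1).\tag{8}$$
This is at least $(\mu-\gamma)\ell$, where $\gamma=2\epsilon/\beta\le2/17$. So $(\mu-\gamma)\mathbb E[W]\le\mathbb E[T]$.

Since $D_0\le2b\Lambda/\beta$, we have $\gamma D_0\le\frac4{17}\Lambda\sqrt b/\beta$. Together with (7), this yields
$$(\mu-\gamma)\big(D_0-\mathbb E[W]\big)\ge\Big(\frac{\sqrt2}3-\frac4{17}\Big)\frac{\Lambda\sqrt b}\beta\ge\frac3{13}\cdot\frac{\Lambda\sqrt b}\beta .$$
As $0<\mu-\gamma\le3$, every strategy has the claimed loss on average, and hence on some fixed pattern. □

**Lemma 3.2** *If every length in $\mathcal L$ is at least $d$ and $D\ge d\Lambda$, then*
$$\mathrm{Loss}(\mathcal L,D)\ge\max\Big\{\frac{\sqrt{D\Lambda}}{19},\ \frac{d\Lambda}{221}\Big\}.$$

**Proof:** We apply Lemma 3.1. For the first bound, take $\beta=1$, $\epsilon=0$ and $b=\lfloor D/\Lambda\rfloor$. For the second, take $b=1$, with $(\beta,\epsilon)=(17/d,1/d)$ if $d\ge17$ and $(\beta,\epsilon)=(1,0)$ otherwise. □

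To go further, we must turn a gap in $S$ into a frequency that fits every length. We use Khinchin's flatness theorem (see [KL88]). It provides, for each $r$, a constant $\kappa_r\ge1$ with the following property. If a convex body $C\subset\mathbb R^r$ contains no integer point, then there is a nonzero $y\in\mathbb Z^r$ with
$$\max_{k\in C}\langle y,k\rangle-\min_{k\in C}\langle y,k\rangle\le\kappa_r .$$

**Lemma 3.3** *Let $\mathcal L=\{\ell_1,\dots,\ell_r\}$ and $\kappa=\kappa_r$. Suppose that $H\ge136\kappa d$ and $\Delta=\Delta(H)\ge4\kappa$. Then there is a $\beta$ with*
$$\frac1{2d}\le\beta\le\frac{4\kappa}\Delta\qquad\text{and}\qquad\lfloor\beta\ell_j\rfloor\ge\Big(\beta-\frac{4\kappa}H\Big)\ell_j\quad\text{for all }j .$$

**Proof:** By the minimality of $\Delta$, there is an $L\ge H$ such that $S$ misses $[L-\Delta+1,L-1]$. The convex body
$$C=\Big\{k\in\mathbb R_{\ge0}^r:\ L-\Delta+1\le\sum_jk_j\ell_j\le L-1\Big\}$$
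therefore contains no integer point. Let $y$ be given by the flatness theorem.

The body contains the points $(L-1)e_j/\ell_j$ and $(L-\Delta+1)e_1/\ell_1$, where the $e_j$ are the coordinate vectors. Hence
$$\Big|\frac{y_j}{\ell_j}-\frac{y_1}{\ell_1}\Big|\le\frac\kappa{L-1}\le\frac{2\kappa}H,\qquad\Big|\frac{y_1}{\ell_1}\Big|\le\frac\kappa{\Delta-2}\le\frac{2\kappa}\Delta .$$
If $y_1=0$, then $|y_j|\le4\kappa d/H<1$ for all $j$, contradicting $y\ne0$. Changing sign if necessary, we may assume that $y_1\ge1$.

Take $\beta=y_1/\ell_1+2\kappa/H$. The bounds on $\beta$ follow from $\ell_1\le2d$ and $\Delta\le2d\le H$. For each $j$ we have $\beta\ell_j\ge y_j\ge(\beta-4\kappa/H)\ell_j$, and $y_j$ is an integer. □

**Theorem 3.4** *For every menu $\mathcal L$ of $r$ lengths in $[d,2d]$ and every $D\ge d\Lambda$,*
$$\Omega\big(B(\mathcal L,D)/\kappa_r\big)\le\mathrm{Loss}(\mathcal L,D)\le O\big(B(\mathcal L,D)\big).$$
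*For the full menu, the loss is $\Theta(d\Lambda+\sqrt{D\Lambda})$. All implied constants are absolute.*

**Proof:** The upper bound is Theorem 2.6. For the full menu, $\Delta(H)=1$ when $H>d$, so $B=O(d\Lambda+\sqrt{D\Lambda})$. Lemma 3.2 matches this.

For the general lower bound, write $\kappa=\kappa_r$. If $d^2\Lambda>\Delta(d)D$, then $B\le2d\Lambda$, and Lemma 3.2 suffices. Otherwise, let $H\ge d$ be the largest integer with
$$H^2\Lambda\le\Delta(H)\,D,$$
and put $\Delta=\Delta(H)$. Evaluating the expression for $B$ at $H+1$ shows that $B\le2(H+1)\Lambda\le4H\Lambda$. It remains to prove that the loss is $\Omega(H\Lambda/\kappa)$.

If $H<136\kappa d$, this follows from Lemma 3.2. The same is true if $\Delta<4\kappa$, since then $H\Lambda\le2\sqrt{\kappa D\Lambda}$.

In the remaining case, take $\beta$ from Lemma 3.3 and put $\epsilon=4\kappa/H$. Then $17\epsilon\le1/(2d)\le\beta\le1$, so $b=\lfloor(\beta/(17\epsilon))^2\rfloor$ is positive. Moreover,
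$$\Big\lceil\frac{b\Lambda}\beta\Big\rceil\le\frac{2\Lambda\beta}{289\,\epsilon^2}\le\frac{H^2\Lambda}\Delta\le D .$$
Since $\sqrt b\ge\beta/(17\sqrt2\,\epsilon)$, Lemma 3.1 gives a loss of $\Omega(\Lambda/\epsilon)=\Omega(H\Lambda/\kappa)$. □

### 3.1 Choosing the Best Menu

By Theorem 3.4, the best menu is the one whose sums fill in fastest.

**Theorem 3.5** *Fix $r\ge1$, and let $D\ge d\Lambda$. The least loss of a menu of at most $r$ lengths in $[d,2d]$ is*
$$\Theta\big((d\Lambda)^{r/(r+1)}D^{1/(r+1)}+\sqrt{D\Lambda}\big),$$
*with constants depending only on $r$. Every menu of one length has loss $\Theta(\sqrt{dD\Lambda})$.*

**Proof:** Define $h\ge1$ by $h^{r+1}=D/(d\Lambda)$. The first term in the bound equals both $hd\Lambda$ and $D/h^r$.

For the lower bound, consider any such menu and any $H\ge d$. The set $S\cap[0,2H]$ has at least $H/\Delta(H)$ elements and at most $(2H/d+1)^r\le(3H/d)^r$ elements. Thus
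$$H\Lambda+\frac{\Delta(H)D}H\ge H\Lambda+D\Big(\frac d{3H}\Big)^r .$$
If $H\ge hd/3$, the first term on the right is at least $hd\Lambda/3$. Otherwise, the second is at least $D/h^r$. Theorem 3.4 and Lemma 3.2 now give the lower bound.

For the upper bound, let $g=\lceil h\rceil$ and $v_j=\lceil d/g^j\rceil$, and use the menu
$$\{d,\ d+v_1,\ \dots,\ d+v_{r-1}\}.$$
Given $L\ge rgd$, write $L-1=kd+s$ with $0\le s<d=v_0$. Since $v_{j-1}\le gv_j$, repeated division gives
$$s=\sum_{j=1}^{r-1}k_jv_j+s',\qquad0\le k_j<g,\quad0\le s'<v_{r-1}.$$
We have $\sum_jk_j\le rg-1\le k$, so
$$L-1-s'=\Big(k-\sum_jk_j\Big)d+\sum_jk_j(d+v_j)\in S .$$
Hence $\Delta(H)\le v_{r-1}\le1+d/g^{r-1}$ whenever $H\ge rgd$. Taking $H=\max\{rgd,\lceil\sqrt{D/\Lambda}\rceil\}$ gives $B=O(rhd\Lambda+\sqrt{D\Lambda})$.

Finally, every menu has $\Delta(H)\le2d$. Taking $H=\lceil\sqrt{dD/\Lambda}\rceil$ gives $B=O(\sqrt{dD\Lambda})$, which matches the lower bound for $r=1$. □

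**Remark 3.6** Let $d=F_k$ be a Fibonacci number, with $k\ge3$. The menu $\{F_k,F_{k+1}\}$ attains the bound for $r=2$ for all $n$ and all $D\ge d\Lambda$. Indeed, for $1\le j\le k$,
$$\Big|\frac{F_{k+1}}{F_k}-\frac{F_{j+1}}{F_j}\Big|=\frac{F_{k-j}}{F_jF_k}\le\frac1{F_j^2}.$$
Since $F_j$ and $F_{j+1}$ are coprime, the residues $iF_{k+1}\bmod d$, for $0\le i<F_j$, are obtained from the multiples of $d/F_j$ by shifts of less than $d/F_j$, all in one direction. So $\Delta(H)\le2d/F_j$ for $H\ge2dF_j$. It follows that $\Delta(H)=O(1+d^2/H)$ for every $H\ge d$, and hence $B=O((d\Lambda)^{2/3}D^{1/3}+\sqrt{D\Lambda})$.

## 4 Extensions

### 4.1 The Case of Setup Times

Let $c$ be a positive integer. We now permit every length $\ell>c$, but count only $\ell-c$ steps of useful work for a finished job. Bob sees only the past, and the loss is measured using useful work in place of $W$.

**Theorem 4.1** *Let $D\ge c\Lambda$. The optimal loss is $\Theta(\sqrt{cD\Lambda})$. If all jobs must have one length, known to the adversary, then the optimal loss for the best such length is $\Theta((cD^2\Lambda)^{1/3})$.*

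**Proof:** For the first upper bound, use the simulation of Theorem 2.6 with $H=\lceil\sqrt{cD/\Lambda}\rceil+c+1$. Replace a simulated job of length $L\ge H$ by one real job of length $L-1$. Its useful work is at least $(1-(c+1)/H)L$, so the loss is $O(H\Lambda+cD/H)=O(\sqrt{cD\Lambda})$.

For the first lower bound, use the random pattern of Lemma 3.1 with $\beta=1/c$ and $b=\lfloor D/(c\Lambda)\rfloor$, so that $D_0=cb\Lambda\le D$. By (8), a finished job of length $\ell$ is charged at least $\mu\ell-2c\ge\mu(\ell-c)$. The expected useful work is thus at most $\mathbb E[T]/\mu$. By (7), the loss is $\Omega(c\Lambda\sqrt b)=\Omega(\sqrt{cD\Lambda})$.

Now suppose that all jobs have length $d>c$. There are three cases.

- If $d\le D/\Lambda$, the loss is $\Omega(\sqrt{dD\Lambda})$ by Theorem 3.5. It is also $\Omega(cD/d)$, as we see by making every workstation always available. The larger of $cD/d$ and $\sqrt{dD\Lambda}$ is at least $(cD^2\Lambda)^{1/3}$.
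- If $D/\Lambda<d\le D$, apply Lemma 3.2 to $2^{\lfloor D/d\rfloor}$ of the workstations and leave the rest unavailable. The loss is $\Omega(D)$.
- If $d>D$, no job finishes, and the loss is again $\Omega(D)$.

Since $D\ge(cD^2\Lambda)^{1/3}$, the lower bound holds in every case.

Conversely, Theorem 2.6 shows that the single length $d$ achieves loss $O(d\Lambda+\sqrt{dD\Lambda}+cD/d)$. Taking $d=2\lceil(c^2D/\Lambda)^{1/3}\rceil$ completes the proof. □

### 4.2 The Case when Bob Has a Current View

Our lower bounds used the fact that Bob acts before seeing the step. Seeing it saves him at most one step per job.

**Theorem 4.2** *Suppose that Bob has a current view, that $d\ge500$, and that $D\ge d\Lambda$. Then every menu in $[d,2d]$ has loss $\Omega(d\Lambda)$. Moreover, there is an absolute constant $c_0>0$ such that the menu $\{d\}$ has loss $\Omega(\sqrt{dD\Lambda})$ whenever $D\le c_0d^3\Lambda$.*

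**Proof:** Take a strategy with a current view, menu $\mathcal L$ and loss $\lambda$. As in Theorem 2.6, follow it one step behind, with jobs that are one step shorter. The new strategy sees only the past, uses the menu $\mathcal L-1$, and keeps at least a fraction $1-1/d$ of the work. Hence, for every $D'\le D$,
$$\lambda\ge\mathrm{Loss}(\mathcal L-1,D')-D'/d .$$

With $D'=d\Lambda$, Lemma 3.2 gives $\lambda\ge((d-1)/221-1)\Lambda=\Omega(d\Lambda)$.

For $\mathcal L=\{d\}$, take $D'=D$ and apply Theorem 3.5. The term $D/d$ is at most $\sqrt{c_0}\,\sqrt{dD\Lambda}$, so it is absorbed when $c_0$ is small. □

In particular, for $d\ge500$ and every $D\ge d\Lambda$, the optimal loss with a current view and the full menu is $\Theta(d\log n)$.
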